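# Joint Identification and Sensing with Quantum-Limited Feedback: Identification Beyond Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known identification (ID) schemes for noisy feedback turn the feedback into common randomness and then hash the message. We show that this can lose an unbounded factor when the feedback is a quantum echo. We consider a discrete memoryless channel of capacity $C>0$, together with an independent Gaussian state of $L$ modes per slot. The receiver knows the state. The sender obtains it strictly causally as a coherent state with $N_S$ photons per mode on average. The sender has quantum memory, must estimate the state with mean squared error at most $D$, and may append a sublinear number of noiseless qubits to the block. For every $D$ above the minimum distortion, we prove that the ID capacity–distortion function equals $\bigl(C/\ln(1+1/N_S)+o(1)\bigr)\ln L$ as $L\to\infty$. The common randomness capacity stays bounded. For any fixed error probability, a constant number of qubits suffices. The pre-log drops to zero at the minimum distortion, and also if the echo contains thermal noise. A finite-dimensional version of the scheme gives a negative answer to Winter's question of whether distilling shared resources before hashing is optimal.

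## I. Introduction

In identification, the receiver tests whether one particular message was sent. The number of messages can then grow doubly exponentially in the block length [1]. Feedback increases this growth rate, because it gives the terminals common randomness (CR) with which to hash the message [2]. For noisy feedback, Ahlswede and Zhang [3] obtained a lower bound in the same way, and the underlying CR problem was developed in [4]. Apart from specially constructed examples [5], the ID and CR capacities agree in the familiar classical models.

In joint identification and sensing (JIDAS), the feedback is also used to estimate a channel state. Noiseless feedback is treated in [6], [7]. Zhao, Boche and Deppe [8] gave bounds for noisy feedback, again generating CR first, and proposed Gaussian and quantum models for further study. An optical sensor combines these two models. Its feedback is weak light, which is noisy because coherent states are not orthogonal. Message transmission with sensing over bosonic channels is studied in [9], [10].

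The closest work on identification is that of Winter. He showed that a noiseless qubit has ID capacity two [11], that an ebit does too, and he solved the case of coherent feedback [12]. These results can be explained by generating shared randomness or entanglement and then hashing. For a noisy shared state, with a limited rate of classical communication and negligible quantum communication, he asked whether this procedure is optimal [12, Sec. 6, Question 1]. The recent converse bound in [13] concerns channels without feedback.

We show that the procedure is not optimal, even when the terminals share no entanglement. The sender stores the echoes and applies a measurement that depends on the message. The terminals never agree on the state, and the rate exceeds that of any CR they could generate. Our contributions are the following.

1. For Gaussian states with coherent-state echoes and a quantum tag of sublinear size, we determine the pre-log of the capacity–distortion function in the number $L$ of sensed modes, at every feasible distortion.
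2. We bound the CR capacity of the same system independently of $L$. The ratio of the two capacities is therefore unbounded above the minimum distortion.
3. We give a lower bound for every $L$, a version without the tag at fixed error probability, and a finite-dimensional example that answers Winter's question.

The converse concerns vanishing error probabilities. We do not determine the capacity at finite $L$.

*Organization:* The model and results are in Section II. Sections III and IV contain the coding scheme and the converse. Section V gives an example, and Section VI lists open problems.

*Notation:* Logarithms are natural, $[n]=\{1,\dots,n\}$, and $g(x)=(1+x)\ln(1+x)-x\ln x$. We write $\mathrm{Sym}^p(\mathfrak h)$ for the symmetric tensors of order $p$ and $\mathsf F(\mathfrak h)=\bigoplus_p\mathrm{Sym}^p(\mathfrak h)$ for Fock space. Exponential vectors are $e(h)=\sum_p h^{\otimes p}/\sqrt{p!}$. The norm $\|\cdot\|_p$ is the $L^p$ or Schatten norm, or their combination for operator-valued functions. For operators, $\|\cdot\|$ is the operator norm.

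## II. System Model and Main Results

In slot $t\in[n]$, the sender feeds $X_t$ into a discrete memoryless channel $W$ with finite alphabets and capacity $C>0$. The output is $Y_t$. The state $S_t\in\mathbb C^L$ has i.i.d. $\mathcal{CN}(0,N_S)$ entries, where $N_S>0$. It is independent across slots and independent of the noise of $W$. The receiver observes $(Y_t,S_t)$.

After slot $t$, the sender obtains the *echo*: $L$ bosonic modes in the coherent state $|S_t+V_t\rangle$. The thermal noise $V_t$ is independent of everything else, is not observed, and has i.i.d. $\mathcal{CN}(0,N_B)$ entries. Nothing else is fed back. Unless stated otherwise, the echo is *quantum-limited*, that is, $N_B=0$. Put
$$q=\frac{N_S}{1+N_S},\qquad \omega=\ln\frac1q=\ln\Bigl(1+\frac1{N_S}\Bigr).$$

**Definition 1.** An $(n,N,\lambda)$ code with distortion $D$ and tag dimension $d$ consists of the following.

1. **Encoder:** For each message $i\in[N]$, a sequence of quantum instruments with unrestricted memory produces $X_t$ from the first $t-1$ echoes. At the end it produces a $d$-dimensional quantum system $T$, the *tag*, which is delivered noiselessly.
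2. **State estimator:** The same instruments produce $\hat S^n$ by the end of the block, with $\mathbb E|S_{t,l}-\hat S_{t,l}|^2\le D$ for all $t$, $l$ and $i$.
3. **Decoder:** For each $i'\in[N]$ there is a test $0\le\Lambda_{i'}(y^n,s^n)\le\mathbb 1$ on $T$. When $i$ is sent, it accepts with probability at least $1-\lambda$ if $i'=i$, and at most $\lambda$ otherwise.

A rate is achievable if, for every $\lambda>0$, there are codes with $\ln d=o(n)$ for which $\liminf\frac1n\ln\ln N$ is at least that rate. The supremum of the achievable rates is $C_{\rm ID}(D,L)$.

The CR capacity $C_{\rm CR}(L)$ is defined with the same resources and no distortion constraint. It is the largest rate $H(K)/n$ of a classical variable $K$ with $e^{O(n)}$ values that the sender produces and the receiver recovers with vanishing error probability.

**Theorem 1.** *Let $N_B=0$. No code has distortion $D<q$, and*
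$$\lim_{L\to\infty}\frac{C_{\rm ID}(D,L)}{\ln L}=\begin{cases}\dfrac{C}{\ln(1+1/N_S)},&D>q,\\[2mm]0,&D=q.\end{cases}$$
*If $N_B>0$, the limit is zero for every feasible $D$.*

**Theorem 2.** *Let $N_B=0$, and let $0<\xi<1$ and $0<\nu<N_S$ satisfy*
$$\xi L\,[g(N_S)-g(N_S-\nu)]<(1-\xi)C,\qquad \frac{N_S}{1+N_S-\nu}<D.\tag{1}$$
*Then $C_{\rm ID}(D,L)\ge C+\xi Lg(\nu)$. Tag dimension $d=\lceil8/\lambda\rceil$ suffices.*

**Theorem 3.** *Let $N_B=0$ and $\eta=1/((1+N_S)\omega)$, so that $\eta<1$. Then*
$$C_{\rm CR}(L)\le\min\Bigl\{\frac{C}{1-\eta},\;C+L\ln(1+N_S)\Bigr\}.$$

By teleportation, the tag of Theorem 2 can be replaced by a constant number of ebits. At a fixed error probability it can be dropped, at the price of a constant factor.

**Corollary 1.** *There is an absolute constant $c>0$ such that, under the assumptions of Theorem 2 and for $0<\lambda\le1/4$, codes with $d=1$ and error probability $\lambda$ attain the rate $c\,[C+\xi Lg(\nu)]/\ln(1/\lambda)$.*

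**Proposition 1.** *Replace the state by an i.i.d. variable with a finite alphabet and the echo by a pure state $\varphi_S$, and drop the sensing constraint. Let $\chi$ and $I_{\rm acc}$ be the Holevo and accessible information of this ensemble. Then*
$$C_{\rm ID}\ge C+\frac{C\chi}{C+\chi},\qquad C_{\rm CR}\le C+I_{\rm acc}.$$

**Remark 1.** For two distinct non-orthogonal pure states, $I_{\rm acc}<\chi$ [14]. Hence $C_{\rm ID}>C_{\rm CR}$ for large $C$. The shared state is separable, so no entanglement can be distilled at a positive rate. The CR bound does not use causality. This answers Winter's question in the negative.

## III. Coding Scheme for the Achievability

The sender removes $j$ photons from the stored echoes by a message-dependent measurement. The tag then holds the values of $d$ polynomials of degree $j$ at the state vector, and the receiver checks these values. The tag acts as a quantum fingerprint [15]. A small quantum side channel is also used in [12], [16].

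### A. Photon subtraction

Let $m=L\lfloor\xi n\rfloor$, $j=\lfloor\nu m\rfloor$ and $\Delta_k=\dim\mathrm{Sym}^k(\mathbb C^m)$. Put
$$\mathcal I=\{k:|k-mN_S|\le m^{2/3}\},\qquad r=\max_{k\in\mathcal I}\Delta_k/\Delta_{k-j}.$$
Stirling's formula gives
$$\ln\Delta_j=mg(\nu)+o(n),\qquad \ln r=m[g(N_S)-g(N_S-\nu)]+o(n).\tag{2}$$

For $h\in\mathrm{Sym}^j(\mathbb C^m)$, let $\Gamma_h$ map the $k$-photon space to the $(k-j)$-photon space by contracting $j$ photons with $h$, for $k\in\mathcal I$. On the other photon numbers it is zero. These operators are adjoint to those of optimal cloning [17].

Write $u=s/\|s\|$, and let $p_k$ be the Poisson probabilities with mean $\|s\|^2$. Then $|s\rangle=\sum_k\sqrt{p_k}\,u^{\otimes k}$, so
$$\Gamma_h|s\rangle=\langle h,u^{\otimes j}\rangle\,w(s),\qquad w(s)=\sum_{k\in\mathcal I}\sqrt{p_k}\,u^{\otimes(k-j)}.\tag{3}$$
The vector $w(s)$ does not depend on $h$. For the state $S$ of the first $m$ modes, $\mathbb E\|w(S)\|^2\to1$ by Chebyshev's inequality.

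**Lemma 1.** *Fix $c>0$ and $0<\varepsilon<1$. Let $h_1,\dots,h_M$ be independent standard complex Gaussian vectors, with $re^{cn}\le M\le e^{O(n)}$. For large $n$, except with probability $e^{-n^2}$, the operator $M^{-1}\sum_a\Gamma_{h_a}^\dagger\Gamma_{h_a}$ has its spectrum in $[1-\varepsilon,1+\varepsilon]$ on the photon numbers in $\mathcal I$.*

*Proof.* On these photon numbers $\mathbb E\,\Gamma_h^\dagger\Gamma_h=\mathbb 1$. By unitary invariance, $\mathbb E\,\Gamma_h\Gamma_h^\dagger$ equals $\Delta_k/\Delta_{k-j}$ on $k-j$ photons. All dimensions are $e^{O(n)}$. The bound for matrix Gaussian series [18] therefore gives
$$\Pr(\|\Gamma_h\|\ge x)\le e^{O(n)}e^{-x^2/(2r)}.$$
Replace $\Gamma_h$ by zero when $\|\Gamma_h\|^2>n^3r$. This changes the mean of $\Gamma_h^\dagger\Gamma_h$ by $o(1)$, and it changes the sample with probability at most $e^{O(n)-n^3/2}$. The matrix Chernoff bound [18] shows that the truncated average violates the claim with probability at most $e^{O(n)}\exp(-\Omega(\varepsilon^2M/(n^3r)))$. ∎

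### B. Proof of Theorem 2

*Code construction:* Take transmission codes for the first $\lfloor\xi n\rfloor$ slots and for the remaining slots. Let their sizes be $K_0$ and $K_1$, with rates slightly below $C$ and vanishing maximal error. By (1) and (2), we can arrange $K_1\ge re^{cn}$ for some $c>0$. Fix $\varepsilon\le\lambda/8$.

For every message $i$, draw independent standard Gaussian vectors $h^i_{\mu,x,b}\in\mathrm{Sym}^j(\mathbb C^m)$, indexed by $\mu\in[K_0]$, $x\in[K_1]$ and $b\in[d]$. Put
$$G^i_{\mu,x}(s)=\bigl(\langle h^i_{\mu,x,b},u^{\otimes j}\rangle\bigr)_{b\in[d]}\in\mathbb C^d .$$
Call $i$ *good* if the conclusion of Lemma 1 holds for the family $(h^i_{\mu,x,b})_{x,b}$ for every $\mu$.

*Encoding:* In the first phase, the sender transmits a uniform index $\mu$ and stores the echoes. It then applies the instrument with Kraus operators
$$V_x=\bigl((1+\varepsilon)K_1d\bigr)^{-1/2}\sum_b|b\rangle\otimes\Gamma_{h^i_{\mu,x,b}},\qquad x\in[K_1],$$
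completed by a failure outcome. This is possible if $i$ is good. In the second phase it transmits $x$, and the first tensor factor becomes the tag. After a failure it sends anything.

Given $s$, the success probability lies between $(1-2\varepsilon)\|w(s)\|^2$ and $\|w(s)\|^2$. By (3), the tag is then in the pure state proportional to $G^i_{\mu,x}(s)$.

*Message identification:* To test $i'$, the receiver decodes $(\mu,x)$ and applies the projector $\Pi^{i'}_{\mu,x}(s)$ onto $G^{i'}_{\mu,x}(s)$.

*Error analysis:* The Type I error is at most $2\varepsilon+o(1)$. The Type II error is at most $2\varepsilon+o(1)+Z_{i,i'}$, where
$$Z_{i,i'}=\frac1{K_0K_1d}\sum_{\mu,x}\mathbb E_S\bigl\|\Pi^{i'}_{\mu,x}(S)\,G^i_{\mu,x}(S)\bigr\|^2 .$$
Condition on the vectors of $i'$. Then $Z_{i,i'}$ is a positive quadratic form in the Gaussian vectors of $i$, and its trace is at most $1/d$. Since $\mathbb E|u^{\otimes j}\rangle\langle u^{\otimes j}|=\mathbb 1/\Delta_j$, its norm is at most $1/(d\Theta)$, where $\Theta=K_0K_1\Delta_j$.

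Using $-\ln(1-x)\le2x\ln2$ on $[0,1/2]$, we get $\mathbb E\exp(d\Theta Z_{i,i'}/2)\le2^\Theta$. Hence
$$\Pr(Z_{i,i'}>2/d)\le e^{-(1-\ln2)\Theta}.$$
Draw $\lfloor e^{\Theta/10}\rfloor$ messages. With probability tending to one, every pair satisfies $Z_{i,i'}\le2/d$ and at least half of the messages are good. Keep the good ones. For large $n$, both errors are below $\lambda$. By (2), $\frac1n\ln\Theta$ can be made arbitrarily close to $C+\xi Lg(\nu)$.

*State estimation:* The echoes of the second phase are heterodyned, which gives distortion $q<D$. For the first phase, the estimate is zero after a failure. After a success, the sender heterodynes the remaining state $w(s)/\|w(s)\|$, obtains $\zeta$, and outputs $\beta\zeta$ for a constant $\beta$.

This state has $m(N_S-\nu)+o(m)$ photons. For $|\|s\|^2-mN_S|\le m^{2/3}/2$, its mean amplitude is
$$\frac{u}{\|w(s)\|^2}\sum_{k,k+1\in\mathcal I}\sqrt{p_kp_{k+1}(k+1-j)}=u\sqrt{m(N_S-\nu)}\,(1+o(1)).$$
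Other values of $s$ contribute $o(1)$ to the error per mode. That error therefore tends to
$$N_S-2\beta\sqrt{N_S(N_S-\nu)}+\beta^2(1+N_S-\nu),$$
whose minimum over $\beta$ is $N_S/(1+N_S-\nu)$.

If we bound the success probability by one, symmetry gives this bound for each mode separately. Failures add at most $2\varepsilon N_S+o(1)$ per mode. For small $\varepsilon$, the distortion constraint holds. ∎

### C. Consequences

*Lower bound in Theorem 1.* Let $D>q$. Fix $\xi$ and $0<\kappa<(1-\xi)C/\omega$, and put $\nu=\kappa/(\xi L)$. Since $g'(N_S)=\omega$, condition (1) holds for large $L$. Moreover, $\xi Lg(\nu)\ge\kappa\ln(\xi L/\kappa)$. Now let $L\to\infty$, then $\kappa\to(1-\xi)C/\omega$ and $\xi\to0$. ∎

*Proof of Corollary 1.* Take the code with error $1/4$, for which $d=32$. The sender measures the tag with a fixed finite informationally complete measurement and transmits the outcome in $o(n)$ further slots. The receiver obtains an estimate of the acceptance probability that has bias $o(1)$ and is bounded by an absolute constant. Repeat this $O(\ln(1/\lambda))$ times and compare the average with $1/2$. Hoeffding's inequality bounds both errors by $\lambda$. ∎

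*Lower bound in Proposition 1.* Repeat the construction, replacing $\mathrm{Sym}^j$ by the typical subspace of the first $\lfloor\xi n\rfloor$ echoes and $u^{\otimes j}$ by the projection of the echo onto it. Take $\Gamma_h=\langle h|$.

For arbitrarily small $\varepsilon'$, we now have $r\le e^{\xi n(\chi+\varepsilon')}$. The projected average state has norm at most $e^{-\xi n(\chi-\varepsilon')}$, and this bound replaces $1/\Delta_j$. Hence $C+\xi\chi$ is achievable whenever $\xi\chi<(1-\xi)C$. ∎

## IV. Converse Proof

We first purify the receiver's output by a vector with about $nC/\omega$ particles of each of two kinds. Counting the coefficients of this vector would give twice the correct pre-log. However, particles of the second kind pass through a lossy channel, and we show that they contribute nothing to the pre-log.

In Sections IV-A to IV-E, $m=nL$, $L\ge2$ is fixed, and $n$ is large. The constants in $O(n)$ may depend on the model and on auxiliary parameters, **but not on $L$**.

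### A. Purified description

Let $R$ consist of $m$ modes with annihilation operators $A_l$. Let $\Omega_\theta\propto\sum_{k\in\mathbb N_0^m}\theta^{|k|/2}|k\rangle|k\rangle$ be the two-mode squeezed vacuum. Heterodyning the first half with outcome $\zeta$ leaves the second half in $|\sqrt\theta\,\bar\zeta\rangle$.

For $N_B=0$, we may thus regard the echoes as the second half of $\Omega_q$, with $S^n=\sqrt q\,\bar\zeta$, and measure $R$ last. Running the encoder for message $i$ produces a state $\tau^i_{RB}$, where $B=(Y^n,T)$. Its marginal on $R$ is thermal. The noise of $W$ is not fed back, so
$$I(R;B)\le I(X^n;Y^n)+2\ln d\le nC+2\ln d.\tag{4}$$

Suppose $\tau_{RB}$ has a thermal marginal with $N_0$ photons per mode. Then $z=\bar\zeta/\sqrt{1+N_0}$ has the standard Gaussian law $\gamma$. The joint state of $z$ and $B$ is $f(z)\gamma(dz)$ for an operator-valued function $f$, which we call the *output density*. The output density $f_i$ of $\tau^i$ describes everything that the receiver holds.

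Write $z_l=(\mathbf x_l+\mathrm i\,\mathbf x_{m+l})/\sqrt2$ with $\mathbf x\in\mathbb R^{2m}$, and let $\mathfrak h=\mathbb C^{2m}$. The Wiener–Itô isomorphism [19] identifies $\mathsf F(\mathfrak h)$ with $L^2(\gamma)$ through
$$e(h)=\exp(h\cdot\mathbf x-h\cdot h/2),$$
where the dot is bilinear. Under it, particle number is Hermite degree. From $\sum_p\dim\mathrm{Sym}^p(\mathfrak h)L^{-p}=(1-1/L)^{-2nL}$ we obtain
$$\dim\mathrm{Sym}^p(\mathfrak h)\le e^{4n}L^p.\tag{5}$$

**Definition 2.** Let $\mathfrak h=\mathfrak h_1\oplus\mathfrak h_2$ be any orthogonal decomposition, and let $0\le\theta<1$. Define the isometry
$$U_\theta:\ e(h_1)\otimes e(h_2)\ \mapsto\ e(h_1+\sqrt\theta\,h_2)\otimes e(\sqrt{1-\theta}\,h_2).$$
Let $\psi\in\mathsf F(\mathfrak h_1)\otimes\mathsf F(\mathfrak h_2)\otimes\mathcal K$, where $\mathcal K$ is any Hilbert space. Regard the first factor of $U_\theta\psi$ as a function of $\mathbf x$, and put
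$$\pi_{\theta,\psi}(\mathbf x)=\|(U_\theta\psi)(\mathbf x)\|^2 .$$
If $B$ is a tensor factor of $\mathcal K$, we say that $(\theta,\psi)$ *purifies* $f$ when $f(\mathbf x)$ is the reduced operator of $(U_\theta\psi)(\mathbf x)$ on $B$.

We write $c_1,c_2$ for the annihilation operators of the two kinds of particles, and $\hat n_1,\hat n_2$ for their numbers.

### B. A purification with few particles

The next proof is in the spirit of the quantum Stroock–Varopoulos inequality [20]. A related comparison between an entropy derivative and the energy of a purification appears in [21].

**Lemma 2.** *Let $B$ be finite-dimensional, let $\tau_{RB}$ have a thermal marginal with $N_S$ photons per mode, and let $I(R;B)\le\ell$. For $0<\delta<1$, the output density has a purification $(\theta,\psi)$ with $\theta\le q^\delta$ and*
$$\langle\hat n_1\rangle=\langle\hat n_2\rangle\le\frac{\ell}{(1-\delta)\omega}.$$

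*Proof.* The quantum-limited amplifier of gain $G$ has Kraus operators
$$K_\alpha=G^{-m/2}(1-1/G)^{|\alpha|/2}\frac{(A^\dagger)^\alpha}{\sqrt{\alpha!}}\,G^{-\sum_lA_l^\dagger A_l/2},\qquad\alpha\in\mathbb N_0^m .$$
Let $\tau_t$ result from amplifying $R$ with gain $e^t$. Its marginal is thermal, with $1+N_t=e^t(1+N_S)$. Amplification only rescales the heterodyne outcome [22, Lemma 4], so all $\tau_t$ have the same output density.

Put $\theta_t=N_t/(1+N_t)$ and $\omega_t=-\ln\theta_t$. Then $d\omega_t/dt=-1/N_t$. The function $h(t)=H(B|R)_{\tau_t}$ is nondecreasing by data processing, and its total increase is at most $\ell$.

*Step 1: Entropy production.* Fix $t$ and write $\theta=\theta_t$, $\tau=\tau_t$, $\tau'=\tau_{t+\varepsilon}$ and $G=e^\varepsilon$. Let $(\lambda_u,|u\rangle)$ and $(\lambda'_w,|w\rangle)$ be complete eigensystems of $\tau$ and $\tau'$. Define
$$P(u,w,\alpha)=\lambda_u|\langle w|K_\alpha|u\rangle|^2,\qquad Q(u,w,\alpha)=\theta^{-|\alpha|}\lambda'_w|\langle w|K_\alpha|u\rangle|^2 .$$
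Here $P$ is a probability distribution, under which $|\alpha|$ has mean $m(N_{t+\varepsilon}-N_t)$. Since $g'(N_t)=\omega_t$,
$$\sum P\ln\frac PQ=H(\tau')-H(\tau)-\omega_tm(N_{t+\varepsilon}-N_t)=h(t+\varepsilon)-h(t)+O(\varepsilon^2).$$

The sum of $Q$ depends only on the thermal marginal of $\tau'$. On one mode with $k$ photons, $\sum_\alpha\theta^{-\alpha}K_\alpha K_\alpha^\dagger$ has the eigenvalue $G^{-1}(1+(1-1/G)/N_t)^k$. Thus
$$\sum Q=\bigl[1-(G-1)(N_{t+\varepsilon}-N_t)/N_t\bigr]^{-m}=1+O(\varepsilon^2).$$
The inequality $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ now gives
$$h(t+\varepsilon)-h(t)+O(\varepsilon^2)\ge\sum_\alpha\bigl\|K_\alpha\sqrt\tau-\theta^{-|\alpha|/2}\sqrt{\tau'}K_\alpha\bigr\|_2^2 .$$

Keep the terms with $|\alpha|=1$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. We have $\sqrt{\tau'}\to\sqrt\tau$ by the Powers–Størmer inequality $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$ [23]. Fatou's lemma, applied to the matrix elements in the Fock basis, gives for almost every $t$
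$$h'(t)\ge\sum_l\bigl\|A_l^\dagger\sqrt\tau-\theta^{-1/2}\sqrt\tau A_l^\dagger\bigr\|_2^2.\tag{6}$$

*Step 2: The purification.* Let $\psi$ be $\sqrt\tau$, viewed as a vector in $RB\otimes R'B'$. The annihilation operator $A'_l$ of $R'$ acts as right multiplication by $A_l^\dagger$. The operators
$$c_1=\frac{A-\sqrt\theta A'^\dagger}{\sqrt{1-\theta}},\qquad c_2=\frac{A'-\sqrt\theta A^\dagger}{\sqrt{1-\theta}}$$
are two independent families of annihilation operators with vacuum $\Omega_\theta$. The right side of (6) equals $\langle\hat n_2\rangle/N_t$. The difference $\hat n_1-\hat n_2$ is the difference of the photon numbers of $R$ and $R'$, which has mean zero.

Heterodyne $R$, put $z=\sqrt{1-\theta}\,\bar\zeta$, and displace $R'$ by $-\sqrt\theta\,\bar\zeta$. This is an isometry into $L^2(\gamma)\otimes R'$. It maps
$$e^{u\cdot c_1^\dagger+w\cdot c_2^\dagger}\Omega_\theta=e^{\sqrt{1-\theta}(u\cdot A^\dagger+w\cdot A'^\dagger)-\sqrt\theta\,u\cdot w}\,\Omega_\theta$$
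to
$$e^{u\cdot z+\sqrt\theta\,w\cdot\bar z-\sqrt\theta\,u\cdot w}\;e^{\sqrt{1-\theta}\,w\cdot A'^\dagger}|0\rangle .$$
It is therefore $U_\theta$, with $\mathfrak h_1$ and $\mathfrak h_2$ spanned by the coefficient vectors of the $z_l$ and of the $\bar z_l$. So $(\theta,\psi)$ purifies the output density.

*Step 3: Choice of $t$.* On the interval where $\omega_t\ge\delta\omega$, we have $\int dt/N_t=(1-\delta)\omega$ and $\int h'(t)\,dt\le\ell$. By (6), some $t$ in this interval satisfies the claim. ∎

### C. Covering the output densities

An $\varepsilon$-net of a class is a set of functions that approximates each member within $\varepsilon$ in $L^1(\gamma)$.

**Proposition 2.** *Fix $\alpha,\beta>0$ and $\theta_*,\delta\in(0,1)$. Let $\mathcal F$ consist of all $\pi_{\theta,\psi}$ with $\theta\le\theta_*$, $\|\psi\|\le1$, and $\psi$ supported on $\hat n_1\le\alpha n$, $\hat n_2\le\beta n$. For some $c>0$ and all large $n$, the class $\mathcal F$ has an $e^{-cn}$-net $\mathcal N$ with*
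$$\ln|\mathcal N|\le e^{O(n)}L^{(1+\delta)^2\alpha n}.$$

The exponent of $L$ does not involve $\beta$. We first prove such a bound for small $\theta$, and then reduce to that case. The first ingredient is a monogamy estimate in the spirit of quantum de Finetti theorems [24].

**Lemma 3.** *Let $\Phi\in\mathcal A\otimes\mathrm{Sym}^r(\mathfrak h)\otimes\mathcal K$ be a unit vector, and let $1\le s\le p\le r$ and $\sigma>0$. There is a subspace $\mathcal V\subset\mathrm{Sym}^p(\mathfrak h)$ of dimension at most $s\sigma^{-1}\dim\mathrm{Sym}^s(\mathfrak h)$ with the following property. Every unit vector $\varphi\in\mathcal A\otimes(\mathrm{Sym}^p(\mathfrak h)\ominus\mathcal V)$, contracted with $\mathcal A$ and $p$ of the particles, satisfies*
$$\|\langle\varphi|\Phi\|^4\le\sigma+2^p(p/r)^s .$$

*Proof.* Let $\varrho_k$ be the reduced state of $\Phi$ on $k$ particles. Let $\mathcal V$ be spanned by the symmetrizations of $y\otimes y'$, where $0\le o<s$, $y$ is an eigenvector of $\varrho_{p-o}$ with eigenvalue above $\sigma$, and $y'\in\mathrm{Sym}^o(\mathfrak h)$. There are at most $1/\sigma$ such $y$ for each $o$, which gives the dimension bound.

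The reduced state $\varphi_{p-o}$ of $\varphi$ on $p-o$ particles is orthogonal to these eigenvectors. Hence $\operatorname{tr}\varphi_{p-o}\varrho_{p-o}\le\sigma$ for $o<s$.

For a $p$-element set $J\subset[r]$, let $P_J=|\varphi\rangle\langle\varphi|$ act on $\mathcal A$ and the particles in $J$. For independent uniform $J,J'$, symmetry and Cauchy–Schwarz give
$$\|\langle\varphi|\Phi\|^4=\langle\Phi,\mathbb E P_J\Phi\rangle^2\le\mathbb E\langle\Phi,P_JP_{J'}\Phi\rangle .$$
The event $|J\cap J'|\ge s$ has probability at most $2^p(p/r)^s$.

Suppose instead that $|J\cap J'|=o<s$. Contracting the two copies of $\varphi$ over $\mathcal A$ and $J\cap J'$ yields $\varphi_{p-o}$, as a map from $J\setminus J'$ to $J'\setminus J$. Since $\Phi$ is invariant under exchanging these two sets,
$$\langle\Phi,P_JP_{J'}\Phi\rangle=\bigl\langle\Phi,\bigl(P_{J'}\otimes(\varphi_{p-o})_{J\setminus J'}\bigr)\Phi\bigr\rangle\le\operatorname{tr}\varphi_{p-o}\varrho_{p-o}\le\sigma .\qquad∎$$

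**Lemma 4.** *For $K\ge1$ and $0<\delta<1$, there is $\theta_0=\theta_0(K,\delta)>0$ with the following property. Let $\beta>0$, and let $j$ be an integer of order $n$. Consider all $\pi_{\theta,\psi}$ with*
$$\|\psi\|\le1,\qquad \hat n_1\le j,\qquad \hat n_2\le\beta n,\qquad \theta\le\theta_0,\qquad \theta\beta n\le Kj .$$
*For large $n$, they have an $e^{-j}$-net whose size has logarithm at most $e^{O(n)}L^{(1+\delta)j}$.*

*Proof.* *Step 1: Hermite expansion.* For a tensor $Z$ of order $p$, let $I(Z)\in L^2(\gamma)$ correspond to its symmetrization. Then $\|I(Z)\|_2\le\|Z\|_2$. Regard
$$\Psi_{ab}=\theta^{b/2}(a!\,b!)^{-1/2}\,c_1^{\otimes a}c_2^{\otimes b}\psi$$
as a Hilbert–Schmidt operator with values in $\mathfrak h^{\otimes a}\otimes\mathfrak h^{\otimes b}$.

Take $\psi=e(h_1)\otimes e(h_2)$ and $\psi'=e(h'_1)\otimes e(h'_2)$, and put $H=h_1+\sqrt\theta h_2$ and $H'=h'_1+\sqrt\theta h'_2$. The pointwise inner product of $U_\theta\psi'$ and $U_\theta\psi$ is $\langle\psi',\psi\rangle\,e(H+\bar H')$. Comparing Taylor coefficients gives, for every $\psi$ with boundedly many particles,
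$$\pi_{\theta,\psi}=\sum_{a,b,a',b'}\binom{a+b+a'+b'}{a,\,b,\,a',\,b'}^{1/2}I(\Psi_{ab}\Psi_{a'b'}^\dagger).\tag{7}$$
Here an operator is viewed as a tensor. The coefficient in (7) is at most $2^{a+b+a'+b'}$. Also,
$$\|\Psi_{ab}\|_2^2\le\binom ja\frac{(Kj)^b}{b!}.$$
Consequently $\sum_a2^{a+b}\|\Psi_{ab}\|_2\le2^{-b}3^je^{8Kj}$. The sum over all $a,b$ is thus at most $w=2\cdot3^je^{8Kj}$.

The terms of (7) with $\max(b,b')>Gj$ have total norm at most $w^22^{-Gj}$. Choose an integer $G=G(K)$ that makes this at most $e^{-2j}$, and discard these terms.

*Step 2: Compressing the second kind.* Put $s=\lceil\delta j/(4G)\rceil$. For each $(a,b)$, divide the $b$ indices into $G$ groups of size at most $j$. We assign a subspace $\mathcal V$ to each group. For a group of size $p<s$, take all of $\mathrm{Sym}^p(\mathfrak h)$.

For $p\ge s$, let $\Phi_r$ be the component of $(a!)^{-1/2}c_1^{\otimes a}\psi$ with $\hat n_2=r$. Then $\sum_r\|\Phi_r\|^2\le2^j$. Moreover, $\Psi_{ab}\Psi_{ab}^\dagger$ is the sum over $r\ge b$ of $\theta^b\binom rb$ times the reduced operator of $\Phi_r$ on the $a$ indices and $b$ particles.

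Apply Lemma 3 to each nonzero $\Phi_r$, normalized, with $\sigma=\theta_0^s$. Let $\mathcal A$ consist of the $a$ indices and the other $b-p$ particles, so that $r-b+p$ symmetric particles remain. Let $\mathcal V$ be the sum of the resulting subspaces. By (5), $\dim\mathcal V\le e^{O(n)}L^s$ for every group.

Let $P_{\mathcal V}$ be the corresponding projector. Since $p/(r-b+p)\le b/r$,
$$\|(1-P_{\mathcal V})\Psi_{ab}\|^2\le2^j\max_{b\le r\le\beta n}\theta^b\binom rb\Bigl(\theta_0^{s/2}+2^{b/2}(b/r)^{s/2}\Bigr).$$
We have $\theta^b\binom rb\le e^{Kj}$, and
$$\theta^b\binom rb\Bigl(\frac br\Bigr)^{s/2}\le\theta^{s/2}\,\frac{(\theta r)^{b-s/2}\,b^{s/2}}{b!}\le\theta_0^{s/2}e^{\max(K,G)j}.$$
Let $P_{ab}$ be the product of the $G$ projectors. It follows that $\|(1-P_{ab})\Psi_{ab}\|\le e^{c_Kj}\theta_0^{s/4}$, where $c_K$ depends only on $K$.

Replace $\Psi_{ab}$ by $P_{ab}\Psi_{ab}$ throughout (7). By $\|ZZ'\|_2\le\|Z\|\|Z'\|_2$, the total change is at most $e^{c'_Kj}\theta_0^{\delta j/(16G)}$, where $c'_K$ again depends only on $K$. Choose $\theta_0$ to make this at most $e^{-2j}$.

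*Step 3: Counting.* Call $I(y_1\otimes\dots\otimes y_{2G+2})$ an *atom* if each $y_l$ is a unit symmetric tensor of order at most $j$. Atoms have norm at most one.

Expand the projectors in orthonormal bases of the spaces $\mathcal V$. For each choice of basis vectors, what remains of $P_{ab}\Psi_{ab}\Psi_{a'b'}^\dagger P_{a'b'}$ is an operator from $\mathrm{Sym}^{a'}$ to $\mathrm{Sym}^a$. Its trace norm is at most $\|\Psi_{ab}\|_2\|\Psi_{a'b'}\|_2$. By the singular value decomposition, the approximant is therefore a combination of atoms whose absolute coefficients sum to at most $\Xi=e^{O(n)}L^{2Gs}$.

We now use Maurey's sampling argument [25]. Sample $\lceil\Xi^2e^{4j}\rceil$ atoms in proportion to their absolute coefficients, absorbing the phases and padding with the zero function. For some sample, $\Xi$ times its average is within $e^{-2j}$ of the approximant in $L^2$.

By (5) and the volume bound for nets of spheres, an atom can be specified to accuracy $e^{-2j}/\Xi$ with $e^{O(n)}L^j$ bits. The total error is at most $4e^{-2j}\le e^{-j}$. The total number of bits is $e^{O(n)}L^{j+4Gs}=e^{O(n)}L^{(1+\delta)j}$. ∎

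The next lemma passes from axis-parallel lines to a product space. It is a robust form of the grid argument in [26], [27].

**Lemma 5.** *Let $(\mathcal X,\mu)$ be a probability space and let $0<\varepsilon\le1\le H$. Let $\mathcal G$ be a finite set of functions $\mathcal X\to[0,H]$, and $\mathcal P$ a finite set of functions $\mathcal X^k\to[0,H]$. For every $F\in\mathcal P$ and every coordinate, assume*
$$\mathbb E_u\min_{\phi\in\mathcal G}\|F(\cdot,u)-\phi\|_1\le\varepsilon,$$
*where $u$ denotes the other coordinates. If the members of $\mathcal P$ have pairwise $L^1$ distances above $10k\varepsilon$, then*
$$|\mathcal P|\le4(1+H/\varepsilon)^{M^k},\qquad M=\lceil H^2\varepsilon^{-2}\ln(4k|\mathcal G|^2)\rceil .$$

*Proof.* Let $\mu_1,\dots,\mu_k$ be the empirical measures of independent samples of size $M$. By Hoeffding's inequality, with probability at least $3/4$,
$$\|\phi-\phi'\|_{L^1(\mu)}\le\|\phi-\phi'\|_{L^1(\mu_s)}+\varepsilon\qquad\text{for all }s\text{ and }\phi,\phi'\in\mathcal G.\tag{8}$$
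Let $|\cdot|_s$ be the $L^1$ norm for $\mu^{\otimes s}\otimes\mu_{s+1}\otimes\dots\otimes\mu_k$. Let $F^s$ be the function that equals a best approximant to $F$ from $\mathcal G$ on each line in direction $s$. The quantity
$$\operatorname{err}(F)=\sum_{s=1}^k\bigl(|F-F^s|_s+|F-F^s|_{s-1}\bigr)$$
has expectation at most $2k\varepsilon$. Hence there are samples for which (8) holds and at least a quarter of $\mathcal P$ has $\operatorname{err}(F)\le4k\varepsilon$.

For two such functions, (8) gives $|F^s-F'^s|_s\le|F^s-F'^s|_{s-1}+\varepsilon$. Applying the triangle inequality and summing over $s$, we obtain
$$|F-F'|_k\le|F-F'|_0+9k\varepsilon .$$
Their values at the $M^k$ grid points, rounded down to multiples of $\varepsilon$, must therefore differ. ∎

*Proof of Proposition 2.* Put $K=1+\beta/(\alpha(1-\theta_*))$. Choose an integer $k$ with $1/(k(1-\theta_*))\le\theta_0(K,\delta)$. For $\pi=\pi_{\theta,\psi}\in\mathcal F$, define
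$$F(\mathbf x^{(1)},\dots,\mathbf x^{(k)})=\pi\bigl((\mathbf x^{(1)}+\dots+\mathbf x^{(k)})/\sqrt k\bigr).$$
The map $\pi\mapsto F$ preserves $L^1$ distances. The substitution sends $e(h)$ to $e(h/\sqrt k)^{\otimes k}$.

Single out one of the $k$ variables and call the others $u$. The map $U_\theta$, followed by this substitution, factors into two steps. The first is the isometry
$$e(h_1)\otimes e(h_2)\mapsto\Bigl[e\bigl(h_1/\sqrt k\bigr)\otimes e\bigl(\sqrt{1-\theta+\theta/k}\;h_2\bigr)\Bigr]\otimes e\bigl((h_1+\sqrt\theta h_2)/\sqrt k\bigr)^{\otimes(k-1)} .$$
The second is $U_{\theta'}$ applied to the bracket, where
$$\theta'=\frac{\theta/k}{1-\theta+\theta/k}\le\frac1{k(1-\theta_*)} .$$
Evaluating the last $k-1$ factors at $u$ gives a vector $\psi_u$ with
$$F(\cdot,u)=\pi_{\theta',\psi_u},\qquad \mathbb E\|\psi_u\|^2\le1,\qquad \hat n_2\le\beta n .$$

Each particle of the first kind enters the bracket independently with probability $1/k$. Put $j=\lceil(1+\delta)\alpha n/k\rceil$, and let $\psi'_u$ be the projection of $\psi_u$ onto $\hat n_1\le j$. Hoeffding's inequality gives
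$$\mathbb E\|\psi_u-\psi'_u\|^2\le e^{-2\delta^2\alpha n/k^2}.$$
So replacing $\psi_u$ by $\psi'_u$ changes $F$ by at most $2e^{-\delta^2\alpha n/k^2}$ in $L^1$. Since $\theta'\le\theta_0$ and $\theta'\beta n\le Kj$, Lemma 4 applies to $\psi'_u/\|\psi_u\|$.

It remains to truncate. The function $U_\theta\psi$ is a vector-valued polynomial of degree at most $(\alpha+\beta)n$. Gaussian hypercontractivity, $\|v\|_4\le3^{\deg v/2}\|v\|_2$ [19], gives $\|F\|_2\le3^{(\alpha+\beta)n}$. Put $H=9^{(\alpha+\beta)n}e^n$. Clipping $F$ at $H$ costs at most $e^{-n}$ in $L^1$. The lines with $\|\psi_u\|^2=\mathbb E[F\mid u]>H$ also contribute at most $e^{-n}$.

Let $\mathcal G$ consist of the real parts of the net of Lemma 4, multiplied by the multiples of $e^{-n}$ in $[0,H]$ and clipped to $[0,H]$. The clipped functions $F$ satisfy the hypothesis of Lemma 5 with $\varepsilon=e^{-c'n}$ for some $c'>0$. Here $M\le e^{O(n)}L^{(1+\delta)j}$, so $M^k\le e^{O(n)}L^{(1+\delta)^2\alpha n}$. A maximal separated subset yields the required net. ∎

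### D. Counting the messages

**Lemma 6.** *Fix $\alpha,\beta,\theta_*,\delta$ as in Proposition 2, and $0<c_0<1$. Consider codes with $\ln d=o(n)$ and $2\sqrt\lambda\le c_0^4/8$. Suppose that each receiver density $f_i$ has a purification $(\theta_i,\psi_i)$ with $\theta_i\le\theta_*$, in which the event $\{\hat n_1\le\alpha n,\ \hat n_2\le\beta n\}$ has probability at least $c_0$. Then*
$$\limsup_{n\to\infty}\frac{\ln\ln N}n\le(1+\delta)^2\alpha\ln L+O(1),$$
*where the last term does not depend on $L$.*

*Proof.* We may assume that the purifying system contains a copy of $Y^n$. Let $\psi'_i$ be the projection of $\psi_i$ onto the stated event, and let $f'_i$ be the density that it purifies. Write $\langle\cdot,\cdot\rangle$ for the Hilbert–Schmidt inner product integrated over $\gamma$.

Uhlmann's theorem, applied pointwise, gives $\|\sqrt{f_i}\sqrt{f'_i}\|_1\ge\langle\psi'_i,\psi_i\rangle\ge c_0$. Hölder's inequality bounds the left side by $\|f_i^{1/4}f_i'^{1/4}\|_2$. Thus
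$$\bigl\langle\sqrt{f_i},\sqrt{f'_i}\bigr\rangle\ge c_0^2.\tag{9}$$
For $i\ne i'$, insert $\mathbb 1=\Lambda_i+(\mathbb 1-\Lambda_i)$ and use Cauchy–Schwarz to get
$$\bigl\langle\sqrt{f_i},\sqrt{f_{i'}}\bigr\rangle\le2\sqrt\lambda.\tag{10}$$

The density $f'_i$ has $|\mathcal Y|^n$ diagonal blocks of size $d\times d$. By polarization, each entry is a fixed combination of four functions $t\pi$, with $\pi\in\mathcal F$ and $t\ge0$. The weights $t$ sum to at most $8d$ over all entries. Label $i$ by a net point for each $\pi$ and by each $t$ rounded to precision $e^{-n}/(4d^2|\mathcal Y|^n)$.

By Proposition 2, the logarithm of the number of labels is at most $e^{O(n)}L^{(1+\delta)^2\alpha n}$. Messages with the same label satisfy
$$\|f'_i-f'_{i'}\|_1=O(de^{-cn}+e^{-n})\to0 .$$

Suppose that messages $1,\dots,r$ share a label. By (9) and the Powers–Størmer inequality, $\langle\sqrt{f_i},\sqrt{f'_1}\rangle\ge c_0^2/2$ for all $i\le r$ when $n$ is large. With (10),
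$$\frac{c_0^4}4\le\Bigl\|\frac1r\sum_{i\le r}\sqrt{f_i}\Bigr\|_2^2\le\frac1r+2\sqrt\lambda .$$
Hence $r\le8/c_0^4$, and the claim follows. ∎

### E. Upper bounds in Theorem 1

*Quantum-limited echoes.* Fix $0<\delta<1$ and put $\kappa=(1+\delta)C/((1-\delta)\omega)$. By (4) and Lemma 2, for large $n$ every $f_i$ has a purification with $\theta_i\le q^\delta$ and $\langle\hat n_1\rangle=\langle\hat n_2\rangle\le\kappa n$.

Take $\alpha=(1+\delta)\kappa$ and $\beta=4\kappa/\delta$. By Markov's inequality, Lemma 6 applies with $c_0=\delta/4$. Therefore
$$\limsup_{L\to\infty}\frac{C_{\rm ID}(D,L)}{\ln L}\le\frac{(1+\delta)^4}{1-\delta}\,\frac C\omega .$$
Letting $\delta\to0$ matches the lower bound of Section III-C.

*A criterion for pre-log zero.* Suppose that, for a fixed $\vartheta<1$,
$$f_i(\mathbf x)=\mathbb E_{\mathbf x'}\,f_i^0\bigl(\sqrt\vartheta\,\mathbf x+\sqrt{1-\vartheta}\,\mathbf x'\bigr),\tag{11}$$
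where $\mathbf x'$ is standard Gaussian. Suppose also that $f_i^0$ is the output density of a state that satisfies (4) and has a fixed thermal marginal.

Lemma 2 gives a vector-valued function $v_i\in L^2(\gamma)\otimes\mathcal K$ whose reduced operator on $B$ is $f_i^0$ and whose mean Hermite degree is $O(n)$. Regard $v_i$ as a vector $\psi_i$ for the decomposition $\mathfrak h_1=0$, $\mathfrak h_2=\mathfrak h$. Then $U_\vartheta\psi_i$ is the function $v_i(\sqrt\vartheta\,\mathbf x+\sqrt{1-\vartheta}\,\mathbf x')$, so $(\vartheta,\psi_i)$ purifies $f_i$.

Here $\hat n_1=0$. Lemma 6 applies with $c_0=1/2$, a fixed $\beta$, and every $\alpha>0$. The pre-log is therefore zero.

*Thermal noise.* If $N_B>0$, the echo is quantum-limited for the variable $S+V$. Thus (11) holds with $\vartheta=N_S/(N_S+N_B)$.

*Minimum distortion.* Let $N_B=0$ and put $a=\overline{\hat S^n}/\sqrt q$. Since $S^n=\sqrt q\,\bar\zeta$,
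$$\mathbb E\|S^n-\hat S^n\|^2=qm+q\,\mathbb E\sum_l\bigl\langle(A_l-a_l)^\dagger(A_l-a_l)\bigr\rangle ,$$
where the bracket refers to the state of $R$ given $\hat S^n$. Hence $D\ge q$, and heterodyning every echo attains equality.

If $D=q$, then $R$ is almost surely in the coherent state $|a\rangle$ given $\hat S^n$. Being pure, it is then uncorrelated with $B$. So we may write $\zeta=a+w_1+w_2$, where $w_1,w_2$ have i.i.d. $\mathcal{CN}(0,1/2)$ entries and are independent of each other and of $(a,B)$. Since $\zeta$ is Gaussian, characteristic functions show that $a$ has i.i.d. $\mathcal{CN}(0,N_S)$ entries.

Define a new state of $RB$ by preparing $R$ in $|\sqrt2\,a\rangle$. It has a thermal marginal, and it satisfies (4) because $I(\hat S^n;Y^n)\le nC$. Its heterodyne outcome can be taken to be $\sqrt2(a+w_1)$. Thus (11) holds with $\vartheta=(N_S+1/2)/(N_S+1)$. This completes the proof of Theorem 1. ∎

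### F. The common randomness bounds

Fano's inequality and $I(K;Y^n|S^n)\le I(X^n;Y^n)$ give
$$H(K)\le I(K;S^n)+nC+o(n).\tag{12}$$

*Proof of Theorem 3.* De Palma [22, Theorem 7] proved that the Wehrl entropy of an $m$-mode state $\tau$ is at least $m\,\phi(H(\tau)/m)$, where
$$\phi(x)=1+\ln\bigl(1+g^{-1}(x)\bigr).$$
Thermal states attain equality. The function $\phi$ is convex, $\phi\ge1$, and $\phi'(g(N_S))=\eta$.

Now $I(K;S^n)$ is the Wehrl entropy of $R$ minus its average given $K$. The tangent of $\phi$ at $g(N_S)$ gives
$$I(K;S^n)\le\eta\,I(K;R)\le\eta H(K).$$
The bound $\phi\ge1$ gives $I(K;S^n)\le nL\ln(1+N_S)$. Inserting each of these in (12) proves the theorem. ∎

*Upper bound in Proposition 1.* We have $I(K;S^n)=\sum_tI(K,S^{t-1};S_t)$. The pair $(K,S^{t-1})$ can be produced by a measurement on the $t$-th echo, with the other states and echoes simulated. Each term is thus at most $I_{\rm acc}$, and (12) gives the claim. ∎

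## V. Example

Let $W$ be a noiseless binary channel, and let $N_S=0.1$ and $N_B=0$. The minimum distortion is $q=1/11=0.090909\ldots$. The table evaluates Theorems 2 and 3 in bits per slot. The parameters $\xi$ and $\nu$ are not optimized.

| $L$ | $\xi$ | $\nu$ | $D$ | $C_{\rm ID}$ at least | $C_{\rm CR}$ at most |
|---|---|---|---|---|---|
| $1$ | $0.67$ | $0.099$ | $0.1$ | $1.32$ | $1.14$ |
| $10^2$ | $0.25$ | $0.008$ | $0.0916$ | $2.68$ | $1.62$ |
| $10^4$ | $0.1$ | $2.5\cdot10^{-4}$ | $0.09094$ | $4.35$ | $1.62$ |
| $10^6$ | $0.1$ | $2.5\cdot10^{-6}$ | $0.09091$ | $6.01$ | $1.62$ |

The two capacities already differ for $L=1$. For large $L$, the scheme removes a bounded number of photons per slot, so its excess distortion is $O(1/L)$. Each removed photon costs about $\omega$ nats of forward communication and yields about $\ln L$ nats of ID rate. By Theorem 1, no code has a better ratio as $L\to\infty$.

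## VI. Conclusion

With coherent-state feedback of a Gaussian state and a quantum tag of sublinear size, the ID capacity has pre-log $C/\ln(1+1/N_S)$ at every distortion above the minimum. The CR capacity remains bounded. The logarithmic growth disappears if the sender must estimate the state optimally, or if the echo contains thermal noise.

We leave open the capacity at finite $L$, the tradeoff on the scale $D-q=\Theta(1/L)$, and the pre-log for vanishing error without a tag. It would also be useful to know how large the gain can be at finite $L$ under weak thermal noise.
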